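# Nearly Tight Lower Bounds for High-Precision Approximation of Explicit Functions by Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the number of nodes of sigmoidal neural networks with arbitrary depth and arbitrary real weights. An explicit polynomial of degree $k$ in $d$ variables needs $\Omega(d\log k/\log\log k)$ nodes once the error is at most $2^{-cd^2\log^3k}$, whereas $d\log k+1$ nodes suffice for every positive error. For $k=\Theta(d)$ the bound is superlinear in the input dimension. The method also applies to fixed functions as the error $\varepsilon$ tends to zero. For an explicit analytic function we show that the optimal size is $(1+o(1))\sqrt{\log\log(1/\varepsilon)}$. The Gamma and zeta functions on $[2,3]$ need $\Omega(\log\log(1/\varepsilon)/\log\log\log(1/\varepsilon))$ nodes.

## 1 Introduction

Few lower bounds are known for sigmoidal networks that approximate a given function when neither depth nor weights are restricted. Schmitt [13] proved that the $n$-th iterate $p_n$ of the logistic map, a polynomial of degree $k=2^n$, requires $\Omega((\log k)^{1/4})$ nodes at error $O(1/k)$. He asked for bounds that grow with both the degree and the input dimension, for bounds that grow for a fixed function as the error decreases, and for the values of the constants.

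The existing methods are limited by Khovanskiĭ's estimate [7], whose exponent is quadratic in the number of nodes. Used directly to count zeros or components, as in [2, 5], it gives the square root of the bound one expects, for instance $\Omega(\sqrt n)$ for $p_n$. In terms of the input dimension $d$, Koiran [8] obtained $\Omega(d^{1/4})$ for a Boolean function and Maass [10] obtained $\Omega(d)$ for a binary-valued function on $\mathbb R^d$. Li, Reichman, Williams and Wu [9] recently raised Koiran's bound to $\Omega(d/\log d)$ for depth two. Their superlinear bounds restrict both depth and weights. As to the error, Yarotsky and Zhevnerchuk [18] bound the worst case over a smoothness class, and Yarotsky [16] shows that no fixed architecture approximates all continuous functions. Neither result determines the size needed for an individual function.

In this paper we address all three of Schmitt's questions in the regime of high precision. We show that

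$$P_{d,n}(x_1,\dots,x_d)=\sum_{i=1}^d\sum_{j=1}^n p_j(x_i)$$

needs between $dn/(5\log n)$ and $dn+1$ nodes, for large $n$ and error at most $2^{-cd^2n^3}$. To our knowledge this gives the first superlinear bound for unrestricted sigmoidal networks and an explicit polynomial of degree at most $d$. Up to a factor $\log\log k$, it extends the $\Omega(d\log k)$ bound of Baur and Strassen [1, 15] from exact arithmetic circuits to approximating sigmoidal networks. Since two sigmoidal nodes simulate a multiplication, any bound of larger order than $d\log k$ would also surpass theirs.

For fixed univariate functions we determine the optimal size in three explicit cases: asymptotically for one analytic function, up to a constant factor for another, and up to a factor $\log\log(1/\varepsilon)$ for smooth functions that need a power of $\log(1/\varepsilon)$ nodes. For the Gamma and zeta functions we obtain lower bounds only. Our errors are smaller than Schmitt's, and we do not settle the complexity of $p_n$ itself.

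The method is to show that the derivatives of a small network satisfy algebraic relations which the target violates by a definite margin. It builds on the use of gradients by Baur and Strassen [1] and on dimension counting as in Schönhage's proof [14] of the degree bound. Yarotsky [17] used algebraic relations among function values for networks with one transcendental layer. In our argument Khovanskiĭ's estimate affects only the precision required, and this is how the square root is avoided.

Section 2 provides two lemmas on derivatives. Section 3 derives a general criterion and applies it to polynomials, and Section 4 treats fixed functions. Section 5 lists open questions.

## 2 Sigmoidal Neural Networks and Their Derivatives

Let $\sigma(y)=1/(1+e^{-y})$. A *sigmoidal network* with inputs $x_1,\dots,x_d$ and $m$ computation nodes is given by

$$y_j=v_{j0}+\sum_{i=1}^d v_{ji}x_i+\sum_{k<j}w_{jk}z_k\quad(j\le m),\qquad z_j=\sigma(y_j)\quad(j<m),$$

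with arbitrary real coefficients. Its output is $f=y_m$. For a function $G$ on a cube, $\mathrm{size}(G,\varepsilon)$ is the least $m$ for which some network satisfies $|f-G|\le\varepsilon$ on the cube. We write $g^{\oplus d}(x)=g(x_1)+\dots+g(x_d)$. The symbol $\log$ refers to base 2. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

Our upper bounds use two limits, both uniform for bounded $u$:

$$u^2=\lim_{\delta\to0}\frac{2\,(\sigma(1+\delta u)-\sigma(1)-\delta\sigma'(1)u)}{\delta^2\sigma''(1)},\qquad e^u=\lim_{b\to\infty}e^b\sigma(u-b).\tag{1}$$

Thus a squaring or an exponential costs one node at any positive error.

For the lower bounds, $F$ denotes either $f$ or, if $f$ is positive on the cube, $\ln f$. Put $q_j(z)=z(1-z)$ for $j<m$. If $F=f$, put $z_m=1$ and $q_m=0$. If $F=\ln f$, put $z_m=1/f$ and $q_m(z)=-z^2$. In both cases

$$\mathrm dz_j=q_j(z_j)\,\mathrm dy_j\quad(j\le m),\qquad \mathrm dF=z_m\,\mathrm dy_m.\tag{2}$$

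With $V=\partial_1+\dots+\partial_d$, define for any smooth function $u$

$$u_{i,l}=V^{l-1}\partial_iu .$$

For $u=g^{\oplus d}$ this equals $g^{(l)}(x_i)$. The point of the first lemma is that the base of the exponential does not depend on $m$ or $d$.

**Lemma 1** *Let $r,D\ge1$ be integers. The products of at most $Dm$ factors from $\{F_{i,l}: i\le d,\ l\le r\}$, repetitions allowed, span a space of dimension at most $(500r^2D)^m$.*

**Proof.** Define the backpropagated values $b_m=z_m$ and $b_j=q_j(z_j)\sum_{k>j}w_{kj}b_k$ for $j<m$. By (2),

$$\sum_{k\le m} b_k\,\mathrm dy_k=\sum_{k,i}b_kv_{ki}\,\mathrm dx_i+\sum_{j<m}b_j\,\mathrm dy_j .$$

Hence $\partial_iF=\sum_kv_{ki}b_k$, and $F_{i,l}$ is a linear combination of the functions $V^{l-1}b_k$.

Consider the $2rm$ functions $V^lz_j$ and $V^{l-1}b_j$ with $1\le l\le r$, and assign to both the *grade* $l$. List first the $V^lz_j$, by increasing $l$ and then increasing $j$. List next the $V^{l-1}b_j$, by increasing $l$ and then decreasing $j$. Call the resulting sequence $u_1,\dots,u_{2rm}$, with grades $\omega_\alpha$. The grade of a monomial in the $u_\alpha$ is the sum of the grades of its factors. Leibniz's rule, applied to $Vz_j=q_j(z_j)Vy_j$ and to the definition of $b_j$, gives

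$$u_\alpha=S_\alpha(z_1,\dots,z_m,u_1,\dots,u_{\alpha-1}),$$

where the polynomial $S_\alpha$ has degree at most 2 in $z$ and grade at most $\omega_\alpha$ in $u$. It suffices to bound the dimension $\rho$ of the span of all monomials in the functions $u_\alpha$ of grade at most $T=rDm$.

Now regard $z$ and $u$ as indeterminates. Let $\mathcal P(a,b)$ be the space of polynomials of degree at most $a$ in $z$ and grade at most $b$ in $u$, which is zero for $b<0$. Put $A_\alpha=1+\alpha z_1+\dots+\alpha^mz_m$. Any $m+1$ of these form a basis of the affine functions of $z$. For real $\tau$ define

$$E^\tau_\alpha=(1-\tau)(u_\alpha-S_\alpha)+\tau A_\alpha^2u_\alpha,\qquad J_\tau=\sum_\alpha E_\alpha^\tau\,\mathcal P(m,T-\omega_\alpha)\subseteq\mathcal P(m+2,T).$$

We estimate the codimension of $J_\tau$ in $\mathcal P(m+2,T)$ in two ways.

First let $\tau=1$. Suppose a monomial $u^\gamma$ of grade at most $T$ contains $m+1$ different variables. The products of exactly $m+2$ of the corresponding $A_\alpha$ span all polynomials in $z$ of degree at most $m+2$, and each such product contains a square. So $J_1$ contains $u^\gamma$ times every such polynomial. Counting the remaining monomials, we get

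$$\operatorname{codim}J_1\le\binom{2m+2}{m}\binom{2rm}{m}\binom{T+m}{m}\le16^m(2er)^m(2erD)^m\le(500r^2D)^m .$$

The space $J_\tau$ is the image of a matrix whose entries are polynomials in $\tau$. Therefore $\operatorname{codim}J_\tau\le\operatorname{codim}J_1$ for all but finitely many $\tau$.

Next let $\tau$ be small. By the definition of $\rho$, there are $\rho$ monomials of grade at most $T$ and $\rho$ solutions $(z,u)$ of the system $E^0=0$ whose evaluation matrix is nonsingular. The Jacobian of $E^0$ with respect to $u$ is triangular with unit diagonal. By the implicit function theorem these points move continuously to solutions of $E^\tau=0$, and the matrix stays nonsingular. Evaluation at the moved points maps $\mathcal P(m+2,T)$ onto $\mathbb R^\rho$ and vanishes on $J_\tau$. Hence $\rho\le\operatorname{codim}J_\tau$ for all small $\tau$, and the lemma follows. □

With unbounded weights, closeness of functions does not imply uniform closeness of derivatives. It does imply closeness at some point. We use Khovanskiĭ's theorem [7], [4, Theorem 3.1] in the following form. Let $f_1,\dots,f_s$ be analytic on $\mathbb R$, with $f_j'$ a polynomial of degree at most $a$ in $f_1,\dots,f_j$. Then a polynomial of degree at most $b$ in these functions has at most $2^{s(s-1)/2}b(a+b)^s$ simple real zeros.

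**Lemma 2** *There is a number $Z=2^{O(m^2+m\log r)}\ge1$ with the following property. Let $\Pi$ be a polynomial of degree at most $3r$, and let $|F-\Pi|\le\delta$ on an axis-parallel cube of side $\ell$, where $\delta>0$. Put $K=3d^2rZ/\ell$. Then at some point of this cube, $|F_{i,l}-\Pi_{i,l}|\le K^l\delta$ for all $i\le d$ and $l\le r$.*

**Proof.** Put $\psi=F-\Pi$. Parametrize an open segment in the cube affinely by $\sigma(\tau)$, $\tau\in\mathbb R$. By (2), the functions $\sigma(\tau),z_1,\dots,z_m,F$ satisfy the hypothesis of Khovanskiĭ's theorem with $a=2m+2$. Each function $u$ among $\psi$ and the $\psi_{i,l}$ is a polynomial in them of degree at most $3mr$. So on the segment, $u$ takes any given value with nonzero derivative at most $Z$ times, with $Z$ as stated.

Let $v$ be a unit coordinate vector or $\mathbf 1=(1,\dots,1)$. On each segment $s\mapsto x+sv$, a change of variables gives $\int_{|u|\le\eta}|\partial_vu|\,\mathrm ds\le2\eta Z$. Hence the set

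$$\{|u|\le\eta,\ |\partial_vu|>K\eta\}$$

meets the segment in $s$-measure at most $2Z/K$. The segments enter the cube through at most $d$ faces, with normal speed one. So the set has volume at most $2dZ\ell^{d-1}/K$.

Apply this to $(u,v,\eta)=(\psi,e_i,\delta)$ and to $(\psi_{i,l},\mathbf 1,K^l\delta)$ for $1\le l<r$. These $dr$ sets have total volume at most $\frac23\ell^d$. By induction on $l$, any point outside them has the required property. □

## 3 Lower Bounds in Terms of Degree and Dimension

We first outline the argument. Suppose that $M$ polynomials of low degree in the derivatives of $g$ are linearly independent as functions. Multiplying them across the $d$ variables gives $M^d$ independent functions built from $g^{\oplus d}$. By Lemma 1, the same expressions built from a small network are dependent. Lemma 2 transfers this dependence approximately to $g^{\oplus d}$, which is impossible if the independence has a sufficient margin.

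Let $g$ be smooth on a closed interval $I$ of length one. An *$(M,r,D,H)$-certificate* for $g$, where $H\ge M\ge2$, consists of $M$ real polynomials $L_a(X,Y_1,\dots,Y_r)$ of degree at most $D$ such that the functions $\phi_a(x)=L_a(x,g'(x),\dots,g^{(r)}(x))$ satisfy the following conditions on $I$.

- **(C1)** $|g^{(3r+1)}|$, $|\phi_a|$ and $|\phi_a'|$ are at most $H$.
- **(C2)** If $|Y_l-g^{(l)}(x)|\le\eta\le H^{-r}$ for all $l$, then $|L_a(x,Y)-\phi_a(x)|\le H^r\eta$.
- **(C3)** $\max_I|\sum_ac_a\phi_a|\ge H^{-1}\max_a|c_a|$ for all real $c_a$.

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $g$ have an $(M,r,D,H)$-certificate, and suppose that*

$$\mu:=d\,\frac{\log(M/(D+1))}{\log(500r^2D)}>d\qquad\text{and}\qquad\log(1/\varepsilon)\ge Cr(\mu^2+d\log H).\tag{3}$$

*Then every network with $|F-g^{\oplus d}|\le\varepsilon$ on $I^d$ has at least $\mu$ nodes.*

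**Proof.** Suppose $m<\mu$. By adding unused nodes we may assume $d\le m<\mu$. For each of the $M^d$ tuples $\mathbf a=(a_1,\dots,a_d)$ put

$$\Psi_{\mathbf a}=\prod_{i=1}^dL_{a_i}(x_i,F_{i,1},\dots,F_{i,r}).$$

Each term of $\Psi_{\mathbf a}$ has degree at most $D$ in each $x_i$ and at most $Dd\le Dm$ factors $F_{i,l}$. By Lemma 1 these functions span a space of dimension at most $(D+1)^d(500r^2D)^m<M^d$. So there is a relation $\sum c_{\mathbf a}\Psi_{\mathbf a}=0$ with $\max|c_{\mathbf a}|=1$. Applying (C3) to one variable after another, we find $x^*\in I^d$ with

$$\Big|\sum_{\mathbf a}c_{\mathbf a}\prod_i\phi_{a_i}(x_i^*)\Big|\ge H^{-d}.\tag{4}$$

Choose a cube in $I^d$ that contains $x^*$ and has side $\ell=1/(3d^2rZH^{4d})$. Since $m\log r\le d\log M\le d\log H$, we have $\log(1/\ell)=O(\mu^2+d\log H)$. For large $C$, condition (3) therefore gives $\varepsilon\le\ell^{3r+1}$.

Let $\Pi$ be the sum over $i$ of the Taylor polynomials of degree $3r$ of $g(x_i)$ at $x_i^*$. On the cube, (C1) yields

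$$|F-\Pi|\le2dH\ell^{3r+1},\qquad|\Pi_{i,l}-g^{(l)}(x_i)|\le H\ell^{2r+1}\quad(l\le r).$$

In Lemma 2 we have $1\le K\le\ell^{-2}$. We obtain a point $x$ of the cube with

$$|F_{i,l}(x)-g^{(l)}(x_i)|\le3dH\ell^{r+1}\le 3dH\ell\cdot H^{-r}\qquad(i\le d,\ l\le r).$$

By (C2) and (C1), the $i$-th factor of $\Psi_{\mathbf a}(x)$ differs from $\phi_{a_i}(x_i^*)$ by at most $4dH\ell\le1$. Thus the sum in (4) differs from $\sum c_{\mathbf a}\Psi_{\mathbf a}(x)=0$ by at most

$$M^d\cdot d(2H)^{d-1}\cdot4dH\ell\le2d^2H^{3d}\ell<H^{-d}.$$

This contradicts (4). □

Now let $p_1(x)=4x(1-x)$ and $p_{j+1}=p_1\circ p_j$ on $I=[0,1]$.

**Lemma 4** *Fix $\beta\ge3$ and let $n$ be large. Each of the functions $\sum_{j\le n}p_j$ and $\sum_{j\ge1}2^{-j^\beta}p_j$ has a certificate with $M=2^n$, $r=4n$, $D=n(4n+1)$ and $\log H=O(n^{\beta-1})$.*

**Proof.** Write either function as $g=\sum\gamma_jp_j$. Markov's inequality gives $|p_j^{(l)}|\le2^{(2j+1)l}$. So $g$ is smooth and $|g^{(3r+1)}|\le2^{O(n^2)}$.

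Under the substitution $x=(1-\cos\theta)/2$ we have $p_j=(1-\cos2^j\theta)/2$, and $-\mathrm d^2/\mathrm d\theta^2$ becomes

$$\Delta=-x(1-x)\partial^2-(\tfrac12-x)\partial .$$

For $j\le n$ define

$$\Lambda_j=-\frac{2}{4^j\gamma_j}\Big(\prod_{1\le i\le2n,\ i\ne j}\frac{\Delta-4^i}{4^j-4^i}\Big)\Delta .$$

This operator maps $\gamma_jp_j$ to $\cos2^j\theta$ and annihilates the other $p_i$ with $i\le2n$. It has order $4n$ and no term of order zero. We regard it as a polynomial in $X,Y_1,\dots,Y_r$, linear in $Y$. Its degree is at most $4n+1$, and its norm is at most $n^{O(n)}/\gamma_j$.

For the finite sum we have $\Lambda_jg=\cos2^j\theta$. For the series, the difference $\Lambda_jg-\cos2^j\theta$ and its derivative in $x$ are bounded by

$$n^{O(n)}2^{n^\beta}\sum_{i>2n}2^{-i^\beta+(2i+1)(4n+1)}\le2^{-n^\beta}.$$

Induction with the identity

$$\cos2(2^j+b)\theta=2\cos2^{j+1}\theta\,\cos2b\theta-\cos2(2^j-b)\theta\qquad(0<b<2^j)$$

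shows that for $0\le a<2^n$ we have $\cos2a\theta=R_a(\cos2\theta,\dots,\cos2^n\theta)$, where $R_a$ is multilinear of norm at most $3^n$. Put $L_a=R_a(\Lambda_1,\dots,\Lambda_n)$.

On $[-2,2]^n$, the polynomial $R_a$ and its partial derivatives are bounded by $6^n$. Hence $|\phi_a|,|\phi_a'|\le2^{O(n)}$, which gives (C1). Changing the $Y_l$ by at most $\eta$ changes each $\Lambda_j$ by at most $2^{O(n^\beta)}\eta$. This gives (C2) when $\log H$ is a large multiple of $n^{\beta-1}$. Finally, $|\phi_a-\cos2a\theta|\le2^{-n}/4$, and each coefficient of a cosine polynomial is at most twice its maximum modulus. So (C3) holds even with $1/4$ in place of $H^{-1}$. □

**Theorem 5** *There are constants $c$ and $n_0$ such that for all $d\ge1$, $n\ge n_0$ and $0<\varepsilon\le2^{-cd^2n^3}$, the polynomial $P_{d,n}$ on $[0,1]^d$ satisfies*

$$\frac{dn}{5\log n}\le\mathrm{size}(P_{d,n},\varepsilon)\le dn+1 .$$

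**Proof.** The polynomial is computed by $dn$ squarings and affine operations, so (1) gives the upper bound. For the lower bound use Lemma 4 with $\beta=3$. Then $\mu=(\frac14+o(1))dn/\log n$ uniformly in $d$, and $r(\mu^2+d\log H)=O(d^2n^3)$. Theorem 3 applies. □

Taking $n=\lfloor\log k\rfloor$ expresses the result in terms of the degree.

**Corollary 6** *For every $d$ and every large $k$ there is an explicit polynomial of degree at most $k$ on $[0,1]^d$ whose approximation with error $2^{-cd^2\log^3k}$ requires $\Omega(d\log k/\log\log k)$ nodes. For $k=d$ this is $\Omega(d\log d/\log\log d)$.*

## 4 Lower Bounds in Terms of the Error

In this section $t=\log(1/\varepsilon)$ tends to infinity. We first give series for which term-by-term evaluation is optimal or nearly so.

**Theorem 7**

*(a) For fixed $\beta\ge3$ and $g=\sum_{j\ge1}2^{-j^\beta}p_j$ on $[0,1]$, $\mathrm{size}(g,\varepsilon)$ is $\Omega(t^{1/\beta}/\log t)$ and $O(t^{1/\beta})$.*

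*(b) For $g(x)=\sum_{j\ge1}\exp(-2^{j^2}x)$ on $[2,3]$ and fixed $d$,*
$$\mathrm{size}(g^{\oplus d},\varepsilon)=(1+o(1))\,d\sqrt{\log t}.$$

*(c) For $g(x)=\sum_{j\ge1}\exp(-j!\,x)$ on $[2,3]$, uniformly for $1\le d\le t^{1/3}$,*
$$\mathrm{size}(g^{\oplus d},\varepsilon)=\Theta(d\log t/\log\log t).$$

**Proof.** In (a), the upper bound follows from (1) by keeping $\lceil t^{1/\beta}\rceil+1$ terms. The lower bound follows from Lemma 4 and Theorem 3, with $n$ a small constant multiple of $t^{1/\beta}$.

In (b) and (c) write $g=\sum e^{-\lambda_jx}$. Dropping the terms with $\lambda_j>t$ changes $g^{\oplus d}$ by at most $2de^{-2t}<\varepsilon/2$. By (1) this gives the upper bounds.

For the lower bounds let $r$ be large, and for $j<r$ put

$$\Lambda_j=-\frac{\partial}{\lambda_j}\prod_{1\le i\le r,\ i\ne j}\frac{\partial+\lambda_i}{\lambda_i-\lambda_j}.$$

This is a linear form in $Y_1,\dots,Y_r$ of norm at most $(1+\lambda_r)^r$. On $[2,3]$ it satisfies

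$$|\Lambda_jg-e^{-\lambda_jx}|\le\sum_{i>r}\lambda_i^re^{-2\lambda_i}\le e^{-\lambda_{r+1}}.$$

In particular $|\Lambda_jg|\le1/2$. Let $E=2^{\lceil\sqrt r\rceil}$ in (b) and $E=r$ in (c). As certificate take the products

$$L_a=\prod_{j<r}\Lambda_j^{a_j},\qquad0\le a_j<\min(E,\lambda_{j+1}/\lambda_j),$$

with $D=rE$. We have $M,D\le\lambda_r$, and the derivatives of $g$ up to order $3r+1$ are bounded by $r^{O(r)}$. So (C1) and (C2) hold with $\log H=O(\lambda_r)$.

The ratios $\lambda_{j+1}/\lambda_j$ are integers, so the numbers $\sum_ja_j\lambda_j$ are distinct integers below $\lambda_r$. If $\max|c_a|=1$, then $\sum c_a\phi_a$ is within $MDe^{-\lambda_{r+1}}$ of a polynomial in $e^{-x}$ of degree below $\lambda_r$ that has a coefficient of modulus one. By Lagrange interpolation at equally spaced points of $[e^{-3},e^{-2}]$, this polynomial has maximum modulus at least $2^{-O(\lambda_r)}$. Since $\lambda_{r+1}/\lambda_r\to\infty$, condition (C3) holds with $\log H=O(\lambda_r)$.

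In (b) we have $E^{r-1-\sqrt r}\le M\le E^r$, so $\mu=(1+o(1))dr$. Choose the largest $r$ with $\lambda_r\le t/\log^2t$, so that $r=(1+o(1))\sqrt{\log t}$. In (c) we have $M=r!$, so $\mu=(\frac14+o(1))dr$. Choose the largest $r$ with $r!\le\sqrt t$, so that $r=\Theta(\log t/\log\log t)$. In both cases $r(\mu^2+d\log H)=o(t)$, and Theorem 3 applies. □

By classical theorems of Hölder [6] and Hilbert (see Ostrowski [11]), neither $\Gamma$ nor $\zeta$ satisfies an algebraic differential equation. We make the arguments of Hölder and Ostrowski quantitative to obtain certificates.

**Theorem 8** *Uniformly for $1\le d\le t^{1/3}$, approximating $\prod_i\Gamma(x_i)$ or $\prod_i\zeta(x_i)$ on $[2,3]^d$ with error $\varepsilon$ requires $\Omega(d\log t/\log\log t)$ nodes. In particular, $\Gamma$ and $\zeta$ on $[2,3]$ require $\Omega(\log t/\log\log t)$ nodes.*

**Proof.** Let $g$ be $\ln\Gamma$ or $\ln\zeta$. Both products are at least 1, so an approximation $f$ satisfies $|\ln f-g^{\oplus d}|\le2\varepsilon$. For a large integer $h$ we choose the $L_a$ as follows.

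- For $\Gamma$, take all monomials in $Y_2,\dots,Y_h$ with every exponent below $h$. Put $r=h$ and $D=h^2$.
- For $\zeta$, take all monomials of degree exactly $h$ in $Y_1,\dots,Y_{h^2}$. Put $r=h^2$ and $D=h$.

In both cases $h^{h-1}\le M\le h^{2h}$, so $\mu=\Theta(dh)$. We show that these are certificates with $\log H=h^{O(h)}$. Taking $h$ to be a small constant multiple of $\log t/\log\log t$ then gives $\log H\le\sqrt t$, and Theorem 3 with $F=\ln f$ proves the claim.

The derivatives $g^{(l)}$ that occur, including $g^{(3r+1)}$, are holomorphic and bounded by $r^{O(r)}$ for $\operatorname{Re}s\ge3/2$. This gives (C1) and (C2). For (C3) let $\Phi=\sum c_a\phi_a$ with $\max|c_a|=1$. On that half-plane, $\Phi$ and all $\phi_a$ are bounded by some $B=2^{O(h^4)}$. It suffices to find a real $s$ with

$$2\le s\le h^{O(h)}\qquad\text{and}\qquad|\Phi(s)|\ge\exp(-h^{O(h)}).\tag{5}$$

Indeed, the harmonic measure of the slit $[2,3]$ in the half-plane, seen from a real $s>3$, is at least $c_0/s$ for a constant $c_0>0$. This follows by comparison with a multiple of $\ln|(s-\frac12)/(s-\frac52)|$ outside the disc $|s-\frac52|\le\frac34$. The two-constants theorem [12] gives $|\Phi(s)|/B\le(\max_{[2,3]}|\Phi|/B)^{c_0/s}$, so (5) implies (C3).

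*The Gamma function.* Consider $W(x)=\det(\phi_a(x+k))_{a,\,0\le k<M}$. The functional equation gives

$$g^{(l)}(x+k)=g^{(l)}(x)+\rho_{k,l}(x),\qquad\rho_{k,l}=(-1)^{l-1}(l-1)!\sum_{0\le i<k}(x+i)^{-l}.$$

A translation of $Y$ acts on the span of the $L_a$ by a triangular matrix with unit diagonal. Hence $W=\det(L_a(\rho_{k,2},\dots,\rho_{k,h}))$ is a rational function.

We claim that $W\neq0$. Let $\mathbb K$ be the field of meromorphic functions of period 1. By Casorati's criterion [3], $W=0$ holds only if the $\phi_a$ are linearly dependent over $\mathbb K$. In that case choose a nonzero $Q\in\mathbb K(x)[Y_2,\dots,Y_h]$ that vanishes at $(g'',\dots,g^{(h)})$, has the least possible leading monomial in a graded order, and has leading coefficient 1. Let $Q^+$ result from shifting $x$ to $x+1$ in the coefficients. Then $Q^+((Y_l+\rho_{1,l})_l)$ also vanishes there and has the same leading term, so it equals $Q$. Comparing homogeneous parts of degrees $\nu=\deg Q\geq1$ and $\nu-1$, we find that $Q_\nu$ has coefficients in $\mathbb K$ and that

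$$Q_{\nu-1}-Q_{\nu-1}^+=\sum_l\rho_{1,l}\,\partial Q_\nu/\partial Y_l .$$

Some coefficient of this identity reads $A(x)-A(x+1)=\sum_l\kappa_lx^{-l}$, with $A\in\mathbb K(x)$ and $\kappa_l\in\mathbb K$ not all zero. As $x$ is transcendental over $\mathbb K$, this is an identity of rational functions over $\mathbb K$, and $A$ must have an integer pole. If $k_1$ and $k_2$ are its least and greatest integer poles, the left side has poles at both $k_1-1$ and $k_2$. The right side has only one pole. This contradiction proves the claim.

Put $N=h^3M^2$. Then $W(x)\prod_{0\le i<M}(x+i)^{h^3M}$ is a nonzero integer polynomial of degree at most $N$. So $|W(x)|\ge(N+M+2)^{-N}$ at some integer $x\in[2,N+2]$. Cramer's rule gives

$$1\le M!\,B^M|W(x)|^{-1}\max_{0\le k<M}|\Phi(x+k)|,$$

which proves (5).

*The zeta function.* We have $g^{(l)}(s)=\sum_{p}\sum_{k\ge1}k^{-1}(-k\ln p)^lp^{-ks}$, where $p$ runs over the primes. So $\Phi(s)=\sum_\nu A_\nu\nu^{-s}$, and we may take $B\ge\sum|A_\nu|\nu^{-3/2}$.

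Let $N$ be a product of distinct primes $\pi_1,\dots,\pi_h$. In the product $g^{(l_1)}\cdots g^{(l_h)}$, a term with $N^{-s}$ takes exactly one prime from each factor. Its total coefficient is therefore $\sum_\tau\prod_i(-\ln\pi_{\tau(i)})^{l_i}$, summed over all permutations $\tau$. Thus $A_N=S(\ln\pi_1,\dots,\ln\pi_h)$ for a polynomial $S$ of degree at most $r$ in each variable. Different $L_a$ contribute disjoint sets of monomials to $S$, so $S$ has a coefficient of modulus at least one.

Divide the first $h(r+1)$ primes into $h$ groups of size $r+1$. These primes are at most $h^4$, so their natural logarithms are at least $h^{-4}$ apart. Lagrange interpolation on the resulting grid yields some $N\le h^{4h}$ with $|A_N|\ge2^{-O(h^4)}$.

For all $s$ beyond some $s_0=O(Nh^4)$, with $s_0\ge2$, we have

$$\sum_{\nu>N}|A_\nu|\nu^{-s}\le B(N+1)^{3/2-s}\le\tfrac14|A_N|N^{-s}.$$

Two nonzero terms $|A_\nu|\nu^{-s}$ with indices at most $N$ are within a factor $4N$ of each other only for $s$ in an interval of length at most $2N\ln(4N)$. Hence at some $s\in[s_0,s_0+N^3\ln(4N)+1]$, the largest of the first $N$ terms exceeds each of the others by a factor $4N$. There $|\Phi(s)|\ge\frac12|A_N|N^{-s}$, which proves (5). □

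## 5 Conclusions and Open Questions

At high precision, sigmoidal nodes save at most a factor $O(\log\log k)$ over plain squarings for the polynomials $P_{d,n}$, in every input dimension. For the series in Theorem 7(b), one hidden layer with one node per term is asymptotically optimal among networks of all depths.

The precision in Theorem 5 depends on Khovanskiĭ's estimate through Lemma 2. We do not know whether the bound survives at error $O(1/k)$, nor whether the factor $\log\log k$ can be removed.

The polynomial $p_n$ alone satisfies a differential equation of order two and constant degree, so it has no useful certificate. Closing the gap between $\Omega(\sqrt n)$ and $O(n)$ for $p_n$ needs a different argument. Finally, we have no matching upper bounds for $\Gamma$ and $\zeta$, and their true complexity may be considerably larger than Theorem 8 shows.
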